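# From Margin of Victory to Probability of Victory: Tight Bounds for Election Control with Correlated Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

In election control through social influence, an attacker seeds a message in a network of voters in order to change who wins. The probability of victory (POV) is inapproximable, and the known guarantees assume that some benchmark seed set often wins by a wide margin. We ask how much POV a given margin is worth to a polynomial-time attacker.

For two candidates, and cascades whose edges may be arbitrarily correlated, we determine the answer up to any constant additive error. It is a convex envelope $Q(\mu)$ that depends only on the distribution $\mu$ of the benchmark's margin. One randomized algorithm attains $Q(\mu)-\epsilon$ against all benchmarks at once, while attaining $Q(\mu)+\epsilon$ is NP-hard for every fixed rational $\mu$. In particular, suppose the benchmark converts $1/\alpha$ times the required number of voters with probability $p$, and let $L=\ln\frac1{1-\alpha}$. The optimal guarantee is $\frac{1-1/e-\alpha}{1-\alpha}\cdot\frac{p-L}{1-L}$ if $p>L$, and zero otherwise.

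With any number of candidates, and assuming $\mathrm{NP}\ne\mathrm{RP}$, a constant POV can be guaranteed exactly when $\alpha<1-e^{-p}$ in constructive control, and exactly when $\alpha<\tanh(p/2)$ in destructive control. Our algorithms cover the independent cascade model. Our hardness results use correlated edges.

## 1 Introduction

Computational difficulty is often proposed as a protection for elections: an attack that exists may still be too hard to find. To rely on this protection, we need to know where it ends. It should be strongest when the best attack barely succeeds, and should fade when that attack has votes to spare.

Wilder and Vorobeychik [22] made this picture concrete for attacks that spread through a social network. An attacker chooses $k$ seed voters, a message cascades from them at random, and those who receive it revise their preferences. They showed that the probability of victory cannot be approximated within any factor. They also showed that a surplus helps. With two candidates, suppose some seed set converts $1/\alpha$ times the required number of voters with probability $p$. Then a greedy algorithm wins with probability at least

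$$\frac{(1-1/e)\,p-\alpha}{1-\alpha}.\tag{1}$$

The proof uses only submodularity, so (1) holds for every distribution over cascades. That generality is useful. Seeds may be recruited before anyone knows which story will break, and the topic of a story affects many edges at once [3].

Formula (1) is an exchange rate between margin and probability, and it has odd features. A seed set with ten times the required effect, 15% of the time, yields no guarantee at all. The formula also sees only one point of the margin's distribution. We therefore ask: *if some seed set has margin distribution $\mu$, what probability of victory can an efficient attacker secure?*

**Summary of main results:** We allow any efficiently samplable distribution over cascades. Errors and budget factors are fixed constants.

- For two candidates, we define a functional $Q_b$. We give a randomized polynomial-time algorithm that uses $bk$ seeds and has POV at least $Q_b(\mu)-\epsilon$, simultaneously for the margin distributions $\mu$ of all sets of $k$ seeds. It applies to any random nonnegative monotone submodular function.
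- For every fixed rational $\mu$, we prove that attaining $Q_b(\mu)+\epsilon$ is NP-hard when edges may be correlated.
- We evaluate $Q_b$ in the setting of (1). Formula (1) is optimal at $p=1$, and we improve it at every $p<1$ where it is positive. Its additive loss cannot be removed in general, even with a constant factor more seeds.
- For any number of candidates, we find the exact surplus at which a constant POV becomes attainable. Destructive control needs a larger surplus than constructive control.

## 2 Related work

The closest work is that of Wilder and Vorobeychik [22], which builds on influence maximization [13]. Besides (1), they prove multicandidate POV bounds in which $\frac{e-1}{3e-1}$ replaces $1-1/e$. Later papers treat scoring rules [10], unknown preferences [1], and richer messages and network modifications [8]. Their approximation guarantees concern the expected margin. We know of no published improvement to (1), and of no matching lower bound.

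A second line of work studies thresholds and risk for submodular functions. Worst-case objectives [15], conditional value at risk [16], and the number of users whose exposure passes a threshold [20] are all inapproximable. Positive results enlarge the seed set [15, 23] or return a portfolio of sets [18]. Wei et al. [21] give a bound in the style of (1), with $p=1$, for submodular partitioning. Chekuri, Vondrák and Zenklusen [9] approximate several submodular targets at once when the targets are given. Our difficulty is that we do not know in which scenarios the benchmark does well.

We borrow several techniques. Our algorithm combines the Poisson clock analysis of Calinescu et al. [6] with the idea of generating only those cuts that a rounding procedure needs [7]. Our reduction uses Feige's partition systems [11], and groups label cover vertices into tuples in the spirit of fortification [17]. Poisson variables also give tight ratios for concave coverage objectives [4]. The new ingredients here are a guarantee on the whole distribution of the rounded value, and a reduction that matches it for threshold objectives.

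## 3 Problem formulation

We follow [22]. There is a target candidate $c_*$ and there are opponents $c_1,\dots,c_\ell$. The $n$ voters form the node set $V$ of a directed graph, and the winner is chosen by plurality. An influenced voter moves $c_*$ up one place in *constructive* control, and down one place in *destructive* control. The attacker wants $c_*$ to win or to lose, respectively, and fails on a tie.

**Social influence:** A *scenario* $y$ is a set of live edges. A seed set $S$ influences the voters reachable from it along live edges. We assume only that scenarios can be sampled in polynomial time. The independent cascade model is one example. Another is the uniform distribution on an explicit list of scenarios, which is the input to the integer programs of [22].

**Objectives:** With two candidates, it suffices to study constructive control. Suppose that $\Delta\ge1$ supporters of $c_1$ must be influenced for $c_*$ to win. Let $f_y(S)$ be the number influenced in scenario $y$, divided by $\Delta$. This function is monotone and submodular, and

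$$\mathrm{POV}(S)=\Pr_y[f_y(S)\ge1].$$

The *margin profile* $\mu_S$ is the law of $f_y(S)$. A benchmark $S^*$ has at most $k$ seeds. The attacker may use $bk$ seeds, for a fixed rational $b\ge1$. We define the multicandidate objectives in Section 5.

**The value of a margin:** All measures below have finite support in $[0,\infty)$. We write $|\nu|$ for total mass, $\delta_w$ for a unit mass at $w$, and $t_+=\max(t,0)$. Let $M_\nu$ be the largest point of a Poisson process of intensity $\nu$, or zero if there are no points. Thus

$$\mathbb E M_\nu=\int_0^\infty\bigl(1-e^{-\nu[\theta,\infty)}\bigr)\,d\theta.\tag{2}$$

Define

$$g(\nu)=1-\inf_{c>1}\frac{\mathbb E(c-M_\nu)_+}{c-1},\qquad Q_b(\mu)=\inf\sum_j\lambda_j\,g(b\nu_j).$$

The second infimum is over all ways of writing $\mu=\sum_j\lambda_j\nu_j$ as a finite mixture of probability measures. We write $Q=Q_1$. Intuitively, $\nu_j$ is the attacker's uncertainty about the benchmark's margin within one class of scenarios. Letting $c\to\infty$ shows that $g\ge0$.

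Our algorithm uses the definition of $g$. Our reduction uses the following dual form.

**Lemma 1.** $g(\nu)=\min\{1-e^{-|\nu^+|}:\ \nu=\nu^++\nu^-,\ \nu^\pm\ge0,\ \mathbb EM_{\nu^-}\le1\}$.

*Proof.* Take any such split and any $c>1$. The $\nu^+$ process is empty with probability $e^{-|\nu^+|}$, independently of the $\nu^-$ process. Hence

$$\mathbb E(c-M_\nu)_+\ \ge\ e^{-|\nu^+|}\,\mathbb E(c-M_{\nu^-})_+\ \ge\ e^{-|\nu^+|}(c-1),$$

so $g(\nu)\le1-e^{-|\nu^+|}$. If $\mathbb EM_\nu\le1$, then $\nu^+=0$ gives equality. Otherwise, move mass continuously from the top of $\nu$ into $\nu^+$ until $\mathbb EM_{\nu^-}=1$. Let $c$ be the largest atom of $\nu^-$. Then $c>1$ and $\nu^+$ is supported on $[c,\infty)$, so both displayed inequalities are equalities. ∎

We also need a stability property, proved in the appendix.

**Lemma 2.** If jointly distributed variables $X,X'$ have laws $\mu,\mu'$, and $B\ge2$, then

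$$Q_b(\mu')\ge Q_b(\mu)-be^b\,\mathbb E\bigl(\min(X,B)-X'\bigr)_+-\frac1{B-1}.$$

In particular, $Q_b$ is monotone under stochastic dominance.

## 4 Elections with two candidates

We begin with the limit on what an attacker can achieve. A benchmark can earn its margin through many seeds that each contribute a little, or through one seed that does everything. Our reduction hides which of these happens in a given scenario. An attacker who cannot find the hidden solution gets an almost deterministic, but insufficient, gain from the first mechanism. It can then win only through a lucky hit on the second.

**Theorem 1.** Fix $b\ge1$, $\epsilon>0$, and a probability measure $\mu$ with rational atoms and masses. Consider two-candidate elections in which the scenario is uniform on an explicit list. It is NP-hard to distinguish the following cases:

- some set of $k$ seeds has margin profile exactly $\mu$;
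- every set of at most $bk$ seeds has POV at most $Q_b(\mu)+\epsilon$.

*Proof.* By Lemma 1, there are a mixture $\mu=\sum_j\lambda_j\nu_j$ with positive weights, and splits $\nu_j=\nu_j^++\nu_j^-$, such that

$$\mathbb EM_{b\nu_j^-}<1\ \text{ for all }j,\qquad \sum_j\lambda_j\bigl(1-e^{-b|\nu_j^+|}\bigr)<Q_b(\mu)+\epsilon/2.\tag{3}$$

To make the first inequality strict, we move a small fraction of $\nu_j^-$ into $\nu_j^+$. The conditions are open, so we may replace the numbers $\lambda_j\nu_j^\pm(w)$ by nearby rationals with the same marginal $\mu$. Let $\eta>0$ be a small constant. Constants in $O(\cdot)$ depend only on $b$ and this mixture.

*Label cover.* An instance consists of a biregular bipartite graph on $A\cup U$ and a map $\pi_e:\Sigma_A\to\Sigma$ for each edge. A labeling satisfies $e=(a,u)$ if $\pi_e$ sends the label of $a$ to that of $u$. For every $\delta>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of edges can be satisfied [2, 19, 11]. Take $\delta=\eta^4/b$, and then $t=\lceil|\Sigma|^2/\eta^3\rceil$.

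Replace $A$ by $A^t$, with labels in $\Sigma_A^t$. For each tuple $\mathbf a$, position $i$, and original edge $(a_i,u)$, create an edge $(\mathbf a,u)$ that applies the original map to the $i$th label. The result is a biregular multigraph. Let $D$ be its degree on $U$, and number the edges at each $u$ from $1$ to $D$.

Satisfiability is preserved. So is the bound $\delta$, because fixing $i$ and the other $t-1$ coordinates partitions the edges into copies of the original instance.

For $\varphi:A^t\to[0,K]$, let $\bar\varphi(u)$ be its average over the edges at $u$. We claim that

$$\operatorname{Var}_u\bar\varphi\le K^2/t.\tag{4}$$

Put $\varphi_i(a)=\mathbb E[\varphi\mid a_i=a]-\mathbb E\varphi$. Then $\bar\varphi(u)-\mathbb E\varphi$ is the average of $\varphi_i(a)$ over all $i$ and all original edges $(a,u)$. Jensen's inequality and biregularity give $\operatorname{Var}\bar\varphi\le\frac1t\sum_i\mathbb E\varphi_i^2$. The variables $\varphi_i(a_i)$ are projections of $\varphi-\mathbb E\varphi$ onto mutually orthogonal subspaces. The sum is therefore at most $\operatorname{Var}\varphi\le K^2$, proving (4).

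*The election.* Set $k=|A|^t$. Let $B$ be a positive integer bounding the atoms of $\mu$. Let $N$ be the least common multiple of their denominators times $\lceil bk/\eta\rceil$. There are three kinds of voters:

- a *relay* $(\mathbf a,\tau)$ for each tuple $\mathbf a$ and label $\tau$, who supports $c_*$;
- a *swing voter* $(\omega,s)$ for each $\omega\in[D]^\Sigma$ and $s\in[NB]$, who supports $c_1$;
- isolated voters, added so that $c_1$ leads by $2\Delta-1$, where $\Delta=ND^{|\Sigma|}$.

To draw a scenario, independently choose a class $j$ with probability $\lambda_j$, a uniform $u\in U$, and a uniform $\omega_0\in[D]^\Sigma$. Then give each $\sigma\in\Sigma$, independently, a level $w_\sigma$ and a sign. The pair $(w,\pm)$ has probability $\nu_j^\pm(w)$.

Say that relay $(\mathbf a,\tau)$ *matches $\omega$ at $\sigma$* if edge number $\omega(\sigma)$ at $u$ leads to $\mathbf a$ and maps $\tau$ to $\sigma$. The edge from this relay to $(\omega,s)$ is live if some $\sigma$ with $s\le Nw_\sigma$ satisfies one of the following:

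- $\sigma$ has sign $-$ and the relay matches $\omega$ at $\sigma$;
- $\sigma$ has sign $+$ and the relay matches $\omega_0$ at $\sigma$.

There are no other live edges. The construction has polynomial size, and repeating scenarios makes the distribution uniform on a polynomial-size list.

*Completeness.* Seed the $k$ relays given by a satisfying labeling, and let $\sigma^*$ be the label of $u$. Every $\omega$ is matched by a seed at $\sigma^*$, and at no other symbol. The swing voters reached are therefore exactly those with $s\le Nw_{\sigma^*}$. Thus $f_y(S^*)=w_{\sigma^*}$, which has law $\mu$.

*Soundness.* Let $|S|\le bk$ and $S_{\mathbf a}=\{\tau:(\mathbf a,\tau)\in S\}$, so that $\mathbb E_{\mathbf a}|S_{\mathbf a}|\le b$. Let $q_\sigma(u)$ be the fraction of edges $e=(\mathbf a,u)$ at $u$ for which $\sigma\in\pi_e(S_{\mathbf a})$. We claim that all but a $2\eta$ fraction of vertices $u$ satisfy

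$$\sum_\sigma q_\sigma(u)\le b+\eta,\qquad \max_\sigma q_\sigma(u)\le\eta.\tag{5}$$

The sum is at most $\bar\varphi(u)$ for $\varphi(\mathbf a)=\min(|S_{\mathbf a}|,|\Sigma|)$. By (4) and Chebyshev's inequality, the first condition fails on at most an $\eta$ fraction.

For the second, label each $u$ by a maximizer of $q_\sigma(u)$. Label each $\mathbf a$ by a random element of $S_{\mathbf a}$, or arbitrarily if that set is empty. Let $I_e$ indicate that the label of $u$ belongs to $\pi_e(S_{\mathbf a})$. Label cover soundness gives $\mathbb E_e[I_e/|S_{\mathbf a}|]\le\delta$, reading $0/0$ as zero. By Cauchy–Schwarz,

$$\mathbb E_u\max_\sigma q_\sigma(u)=\mathbb E_eI_e\le\sqrt{\delta b}=\eta^2.$$

Markov's inequality proves the claim.

Fix $j$ and a vertex $u$ satisfying (5). We will use $1-q\ge e^{-q/(1-\eta)}$ for $0\le q\le\eta$. The probability that some seed matches $\omega_0$ at a symbol of sign $+$ is

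$$1-\prod_\sigma\bigl(1-|\nu_j^+|q_\sigma\bigr)\le1-e^{-b|\nu_j^+|}+O(\eta).\tag{6}$$

Let $T(\theta)$ be the sum of $q_\sigma/(1-\eta)$ over symbols with sign $-$ and level at least $\theta$. Its terms are independent. By (5), its mean is at most $b\nu_j^-[\theta,\infty)+O(\eta)$ and its variance is $O(\eta)$. There are only $O(1)$ distinct variables $T(\theta)$. With probability $1-O(\eta^{1/3})$, they therefore all satisfy

$$T(\theta)\le b\nu_j^-[\theta,\infty)+O(\eta^{1/3}).$$

Suppose this holds and the event in (6) does not occur. The coordinates of a uniform $\omega$ are independent. For each $s$, the relays in $S$ thus reach at most a $1-e^{-T(s/N)}$ fraction of the voters $(\omega,s)$. Other seeds influence only themselves. Since all levels are multiples of $1/N$, equations (2) and (3) give

$$f_y(S)\le\frac1N\sum_{s=1}^{NB}\bigl(1-e^{-T(s/N)}\bigr)+\frac{bk}\Delta\le\mathbb EM_{b\nu_j^-}+O(\eta^{1/3})<1$$

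for small $\eta$. Averaging over $j$ and $u$, we obtain

$$\mathrm{POV}(S)\le\sum_j\lambda_j\bigl(1-e^{-b|\nu_j^+|}\bigr)+O(\eta^{1/3})\le Q_b(\mu)+\epsilon.\qquad∎$$

We now give a matching algorithm. It finds a fractional seed set $x$ and, separately for each scenario, divides $x$ into pieces that account for the possible margins of the benchmark. The analysis inserts these pieces in increasing order of margin. This order differs between scenarios, so we find $x$ by a cutting-plane method instead of building it greedily.

For $u\in\mathbb R_{\ge0}^V$, let $R(u)$ contain each $v$ independently with probability $1-e^{-u_v}$. Put $\psi(z)=(1-e^{-z})/z$, with $\psi(0)=1$.

Let $P$ be an explicitly given rational polytope. A *requirement* is a tuple $(h,u,u',z,a)$. Here $h$ is a nonnegative monotone submodular function with a rational value oracle. The vectors $u,u'$ and scalars $z,a$ are linear functions of $\xi\in P$ that are nonnegative on $P$. A point of $P$ is a *witness* if there is a set $S^*$ such that every requirement has

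$$u'=z\mathbf 1_{S^*},\qquad a\le z\,h(S^*).$$

**Lemma 3.** Suppose there are polynomially many requirements, and that all coordinates, coefficients and function values, as well as $1/\eta$, are polynomially bounded. There is a randomized polynomial-time algorithm which, if a witness exists, finds with high probability a point of $P$ at which every requirement satisfies

$$\mathbb E\,h(R(u+u'))\ \ge\ e^{-z}\,\mathbb E\,h(R(u))+\psi(z)\,a-\eta.\tag{7}$$

*Proof.* Write $h(v\mid A)=h(A\cup\{v\})-h(A)$. By monotonicity and submodularity, a witness satisfies the linear inequalities

$$\sum_vu'_v\,h(v\mid A)\ge a-z\,h(A)\qquad(A\subseteq V).\tag{8}$$

Let $G$ be a polynomial bound both on the Euclidean norms of their coefficient vectors and on their violations over $P$.

In each round, compute the minimum-norm point $\xi\in P$ satisfying the inequalities collected so far, and stop if there is none. This is a convex quadratic program, which is solvable in polynomial time [14]. For each requirement, sample polynomially many sets $A$ by drawing a uniform $t\in[0,1]$ and then $A=R(u+tu')$. If a sampled inequality (8) is violated by more than $\eta/2$, collect it and start another round. Otherwise return $\xi$.

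Successive points $\xi,\xi'$ are at distance at least $\eta/(2G)$. Since $\xi$ has minimum norm in a convex set containing $\xi'$, we have $\|\xi'\|^2\ge\|\xi\|^2+\|\xi'-\xi\|^2$. The number of rounds is therefore polynomial.

With high probability, at the returned point each requirement has probability at most $\eta/(2G)$ of a sampled violation above $\eta/2$. Let $E(t)$ be the expected positive part of the violation at time $t$. Then $\int_0^1E(t)\,dt\le\eta$. The function $H(t)=\mathbb Eh(R(u+tu'))$ satisfies

$$H'(t)=\mathbb E\sum_vu'_v\,h\bigl(v\mid R(u+tu')\bigr)\ge a-zH(t)-E(t).$$

Multiplying by $e^{-z(1-t)}$ and integrating gives (7). ∎

**Sampling and rounding:** All our algorithms share three routine steps. Each loses an arbitrarily small constant in POV.

1. We replace the scenario distribution by $r=\mathrm{poly}(n)$ samples. Hoeffding's inequality and a union bound show that this preserves the POV of all $2^n$ seed sets, as well as any constant number of probabilities concerning a fixed benchmark.
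2. We round a vector $u$ whose total is at most $1-\gamma$ times the budget, for a constant $\gamma>0$. The set $R(u)$ exceeds the budget with probability $e^{-\Omega(k)}$. When $k$ is below a suitable constant, we instead try all sets of $k$ seeds.
3. We draw $R(u)$ polynomially many times and keep the best feasible result. With high probability, this nearly attains $\mathbb E\,\mathrm{POV}(R(u))$.

Algorithm 1 uses constant integers $B$ and $1/\gamma$. Let $w_1<\dots<w_m$ be the grid $0,\gamma,2\gamma,\dots,B$, and put $b'=(1-\gamma)b$.

> **Algorithm 1: MatchProfile**
>
> 1. Sample $r$ scenarios.
> 2. For each distribution $\hat\mu$ on the grid whose masses are multiples of $1/r$:
>    - Let $P$ have variables $x,x^{y,i}\in[0,1]^V$ and $z_{y,i}\in[0,1]$, subject to
>    $$\sum_vx_v\le k,\quad\sum_ix^{y,i}=x,\quad\sum_iz_{y,i}=1,\quad\frac1r\sum_yz_{y,i}=\hat\mu(w_i).$$
>    - For each $y$, each $i$, and each grid point $c$, form the requirement
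>    $$\Bigl(\min(f_y,c),\ \ b'\sum_{j<i}x^{y,j},\ \ b'x^{y,i},\ \ b'z_{y,i},\ \ b'z_{y,i}\min(w_i,c)\Bigr).$$
>    - Apply Lemma 3. If it returns a point, draw copies of $R(b'x)$.
> 3. Return the feasible set with the highest sampled POV.

**Theorem 2.** Fix $b\ge1$ and $\epsilon>0$. In a two-candidate election with any samplable scenario distribution, we can find in polynomial time, with high probability, a set $S$ of at most $bk$ seeds with

$$\mathrm{POV}(S)\ge\max_{|S^*|\le k}Q_b(\mu_{S^*})-\epsilon.$$

The same holds for any samplable distribution on a finite family of nonnegative monotone submodular functions $f_y$ with rational value oracles.

*Proof.* Fix a maximizing $S^*$. Decomposing its profile into point masses gives $Q_b(\mu_{S^*})\le\mathrm{POV}(S^*)$. Exhaustive search therefore suffices for constant $k$. Otherwise we run Algorithm 1.

Consider the iteration in which $\hat\mu$ is the empirical law of $f_y(S^*)$, rounded down to the grid. Let $z_{y,i}$ indicate that this rounded value is $w_i$. Together with $x=\mathbf1_{S^*}$ and $x^{y,i}=z_{y,i}\mathbf1_{S^*}$, this is a witness.

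Now consider the point returned by Lemma 3. Put $\nu_y=\sum_iz_{y,i}\delta_{w_i}$ and $R=R(b'x)$. Fix $y$ and a grid point $c$, and let

$$H_i=\mathbb E\min\Bigl(f_y\bigl(R(b'\textstyle\sum_{j\le i}x^{y,j})\bigr),\,c\Bigr).$$

Then $H_0\ge0$, and (7) says that

$$H_i\ge e^{-b'z_{y,i}}H_{i-1}+\bigl(1-e^{-b'z_{y,i}}\bigr)\min(w_i,c)-\eta.$$

Restrict the Poisson process of intensity $b'\nu_y$ to the first $i$ grid points, and truncate its maximum at $c$. Because the $w_i$ increase, the expectation of this variable obeys the same recursion, with equality and without error. Thus

$$\mathbb E\min(f_y(R),c)\ge\mathbb E\min(M_{b'\nu_y},c)-m\eta.$$

For each grid point $c>1$, Markov's inequality now gives

$$\Pr[f_y(R)<1]\le\frac{\mathbb E(c-f_y(R))_+}{c-1}\le\frac{\mathbb E(c-M_{b'\nu_y})_+}{c-1}+\frac{m\eta}\gamma.$$

Between consecutive grid points, and beyond $B$, the quotient on the right is a ratio of affine functions of $c$ and hence is monotone. It tends to infinity as $c\downarrow1$, and to $1$ as $c\to\infty$. Its infimum therefore equals $1$ or is attained on the grid. In either case, $\Pr[f_y(R)\ge1]\ge g(b'\nu_y)-m\eta/\gamma$. The $\nu_y$ average to $\hat\mu$, so on the sample,

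$$\mathbb E\,\mathrm{POV}(R)\ge Q_{b'}(\hat\mu)-m\eta/\gamma.$$

It remains to compare profiles. Mass at zero does not affect $g$, so $Q_{b'}(\hat\mu)\ge Q_b(\mu')$ for $\mu'=(1-\gamma)\hat\mu+\gamma\delta_0$. With high probability, $\hat\mu$ is within total variation distance $\gamma$ of the true rounded law. We can then couple $X\sim\mu_{S^*}$ and $X'\sim\mu'$ so that $\mathbb E(\min(X,B)-X')_+\le3\gamma B$. By Lemma 2,

$$Q_{b'}(\hat\mu)\ge Q_b(\mu_{S^*})-3be^b\gamma B-\frac1{B-1}.$$

Choose $B$, then $\gamma$, then $\eta$ so that these losses total at most $\epsilon/2$. Sampling and rounding use the remaining $\epsilon/2$. There are at most $(r+1)^m$ iterations, and $m$ is constant. ∎

Theorems 1 and 2 identify $Q_b$ as the optimal guarantee unless $\mathrm{NP}=\mathrm{RP}$. We next evaluate it. By monotonicity, the first part below applies whenever some benchmark has $\Pr[f_y(S^*)\ge1/\alpha]\ge p$.

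**Theorem 3.**

(a) Let $0<\alpha<1$ and $L=\ln\frac1{1-\alpha}$. Then

$$Q_b\bigl(p\delta_{1/\alpha}+(1-p)\delta_0\bigr)=\begin{cases}\bigl(1-e^{L-b}\bigr)\dfrac{bp-L}{b-L}&\text{if }bp>L,\\[4pt]0&\text{otherwise.}\end{cases}$$

(b) Suppose all positive atoms of $\mu$ are at least $1/(1-e^{-b})$, and put $L_w=\ln\frac w{w-1}$. Then $Q_b(\mu)>0$ if and only if $b\sum_{w>0}\mu(w)/L_w>1$.

*Proof.* (a) Each mixture component has the form $z\delta_{1/\alpha}+(1-z)\delta_0$. By Lemma 1, it contributes $1-e^{-(bz-L)_+}$. This vanishes for $z\le L/b$ and is concave afterwards. If $L<b$, its lower convex envelope on $[0,1]$ is zero up to $L/b$, and then follows the chord to $(1,1-e^{L-b})$.

(b) We have $\mathbb EM_{L_w\delta_w}=1$ and $L_w\le b$. Suppose $b\sum_{w>0}\mu(w)/L_w\le1$. Give weight $b\mu(w)/L_w$ to the component $(L_w/b)\delta_w+(1-L_w/b)\delta_0$, and the remaining weight to $\delta_0$. This mixture has value zero.

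Conversely, by (2), $\mathbb EM_\nu$ is concave in $\nu$, and it strictly increases under scaling when it is positive. Hence $\mathbb EM_{\nu^-}\le1$ implies $\sum_{w>0}\nu^-(w)/L_w\le1$. If $b\sum_{w>0}\mu(w)/L_w>1$, the average mass of the parts $\nu^+$ in Lemma 1 is therefore bounded away from zero over all mixtures. Each such mass is at most $b$, so $Q_b(\mu)>0$. ∎

For $b=1$ and $p>L$, part (a) becomes

$$\frac{1-1/e-\alpha}{1-\alpha}\cdot\frac{p-L}{1-L}.\tag{9}$$

Both (1) and (9) are affine in $p$, and they agree at $p=1$. By convexity, $L<\alpha/(1-1/e)$ whenever $0<\alpha<1-1/e$. So (9) is strictly larger for $L<p<1$. For example, a benchmark with four times the required effect half of the time is worth about $0.152$, whereas (1) gives about $0.088$.

Part (a) also shows that an additive loss is necessary. Given constants $b,C>1$, take $\alpha=1/C$ and a rational $0<p\le L/b$. By Theorem 1, it is NP-hard to win with probability $p/C$ using $bk$ seeds, even though $k$ seeds achieve $C$ times the required effect with probability $p$.

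Part (b) shows that the whole profile matters. For $b=1$ and $\mu=\frac13\delta_0+\frac5{12}\delta_2+\frac14\delta_4$, every single threshold gives zero in part (a). Yet $\sum_{w>0}\mu(w)/L_w\approx1.47$, so Algorithm 1 wins with constant probability.

## 5 Multiple candidates

We now allow any number of opponents and set $b=1$. Fix a scenario, which we omit from the notation. Let $f_j(S)$ count the influenced voters whose vote moves from $c_j$ to $c_*$ in constructive control, or from $c_*$ to $c_j$ in destructive control. Each $f_j$ is monotone and submodular, as is $f=\sum_jf_j$.

Let $d_j$ be the number of votes by which $c_j$ initially trails the strongest opponent, with $0=d_1\le\dots\le d_\ell$. The changes in margin defined in [22] are

$$m_C=\min_j(f+f_j+d_j),\qquad m_D=\max_j(f+f_j-d_j).$$

Write $m$ for the relevant one, and let $\Delta\ge1$ now denote the change in margin needed for success. Put $\mathrm{OPT}(\beta)=\max_{|S|\le k}\Pr[m(S)\ge\beta]$. We study instances with $\mathrm{OPT}(\Delta/\alpha)\ge p$.

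Since $f\le m\le2f$, applying Theorem 2 to $f/\Delta$ gives (9) with $2\alpha$ in place of $\alpha$, up to $\epsilon$. Whenever the multicandidate bound $\bigl(\frac{e-1}{3e-1}p-\alpha\bigr)/(1-\alpha)$ of [22] is positive, this value is at least $\frac{(1-1/e)p-2\alpha}{1-2\alpha}$, which is more than twice as large.

This argument still overstates the surplus needed for a constant chance of success. In constructive control, additional candidates do not move that threshold at all.

**Theorem 4.** Fix rational $p\in(0,1]$ and $\alpha\in(0,1)$, and consider constructive control.

(a) If $\alpha<1-e^{-p}$, there is a constant $q=q(p,\alpha)>0$ with the following property. For any number of candidates and any samplable scenario distribution with $\mathrm{OPT}(\Delta/\alpha)\ge p$, we can find in polynomial time, with high probability, at most $k$ seeds with POV at least $q$.

(b) If $\alpha\ge1-e^{-p}$, then for every $\epsilon>0$ it is NP-hard to distinguish $\mathrm{OPT}(\Delta/\alpha)\ge p$ from $\mathrm{OPT}(\Delta)\le\epsilon$. This holds with two candidates and an explicit list of scenarios.

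Part (b) follows from Theorems 1 and 3(a). For part (a), only a constant number of opponents need individual attention, and the events of beating them are positively correlated. The proof is in the appendix.

Destructive control has a different threshold, because the benchmark may earn its surplus through an opponent who starts well behind.

**Theorem 5.** Theorem 4 holds for destructive control with $\tanh(p/2)$ in place of $1-e^{-p}$, and with three candidates in part (b).

*Proof of part (b).* Put $\alpha'=2\alpha/(1+\alpha)$. The condition $\alpha\ge\tanh(p/2)$ is equivalent to $\alpha'\ge1-e^{-p}$. Take the network and the number $\Delta$ from Theorem 1 for $\mu=p\delta_{1/\alpha'}+(1-p)\delta_0$, which has $Q(\mu)=0$.

Let the relays support $c_1$ and the swing voters support $c_*$. Choose the isolated voters so that $c_*$ leads $c_1$ by $\Delta-1$ and $c_1$ leads $c_2$ by $\Delta$. Let every supporter of $c_*$ rank $c_2$ second. Then $m_D=\max(f,2f-\Delta)$.

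The attacker succeeds exactly when $f\ge\Delta$, so the soundness analysis is unchanged. In the satisfiable case, with probability $p$ we have $f=\Delta/\alpha'$, and hence $m_D=\Delta/\alpha$. ∎

Part (a) is proved in the appendix. Since $\tanh(p/2)=\frac{1-e^{-p}}{1+e^{-p}}$, every $p$ admits a range of surpluses in which a constant POV is efficiently attainable in constructive control but NP-hard to attain in destructive control.

## 6 Conclusion

For two candidates and arbitrary cascade distributions, we have determined how much probability of victory an efficient attacker can extract from the existence of a seed set with a given margin profile. With more candidates, we have located the surplus at which computational difficulty stops ruling out a constant chance of success.

Several questions are not settled here. Our lower bounds use correlated edges, so they do not preclude stronger guarantees under independent cascades. For multiple candidates, we determine where the optimal guarantee is positive but not its value. Finally, the exponent in the running time of Algorithm 1 depends on $b$ and $\epsilon$, and a practical algorithm with the same guarantee would be useful.

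## A Proofs

**Proof of Lemma 2.** Take any mixture $\mu'=\sum_j\lambda_j\nu'_j$. Draw $j$, then $X'\sim\nu'_j$, and then $X$ from its conditional law given $X'$. Let $\nu_j$ be the law of $X$ given $j$, so that $\mu=\sum_j\lambda_j\nu_j$. Put $e_j=\mathbb E[(\min(X,B)-X')_+\mid j]$. It suffices to prove

$$g(b\nu'_j)\ge g(b\nu_j)-be^be_j-\frac1{B-1}.\tag{10}$$

Given $j$, draw a Poisson$(b)$ number of independent copies of $(X,X')$. The coordinatewise maxima $M,M'$ have the laws of $M_{b\nu_j}$ and $M_{b\nu'_j}$. Summing over the copies gives $\mathbb E(\min(M,B)-M')_+\le be_j$.

Let $\rho(c)=\mathbb E(c-M)_+/(c-1)$, and define $\rho'$ likewise from $M'$. If $\rho\ge1$ everywhere, (10) is immediate. Otherwise take any $c$ with $\rho(c)<1$. Since $\Pr[M=0]\ge e^{-b}$, we have $c-1>e^{-b}$. For $\bar c=\min(c,B)$, it follows that $\rho'(\bar c)\le\rho(\bar c)+be^be_j$. Moreover, if $c>B$, then

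$$\rho(c)\ge\mathbb E(1-M/c)_+\ge\mathbb E(1-M/B)_+=\Bigl(1-\frac1B\Bigr)\rho(B)\ge\rho(B)-\frac1{B-1}.$$

Taking the infimum over $c$ proves (10). Monotonicity follows by taking $X'\ge X$ and $B\to\infty$. ∎

In the remaining proofs, $\beta=\Delta/\alpha$ and $S^*$ attains $\mathrm{OPT}(\beta)$. Call a scenario *good* if $m(S^*)\ge\beta$. We use the sampling and rounding steps of Section 4, so we may assume that at least a $p-\gamma$ fraction of the sampled scenarios are good. Exhaustive search handles constant $k$, because $S^*$ itself has POV at least $p$. It therefore suffices to find $x$ with $\sum_vx_v\le(1-\gamma)k$ such that $\mathbb E\,\mathrm{POV}(R(x))$ is at least a positive constant.

**Proof of Theorem 4(a).** Choose an integer $J$ and a rational $\gamma>0$ such that

$$1-e^{-(p-3\gamma)}\ge(1+1/J)\alpha+2\gamma.$$

In each scenario, define $h_j=f+f_j+d_j$ for $1\le j\le\min(J,\ell)$. If $\ell>J$, also define $h_0=(1+1/J)f+d_J$. These functions are monotone and submodular, and

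$$m_C\le\min_jh_j\le(1+1/J)\,m_C.\tag{11}$$

This is clear if $\ell\le J$. Otherwise, one of the first $J$ opponents has $f_j\le f/J$, which gives $m_C\le h_0$. For the upper bound, every $j>J$ has $f+f_j+d_j\ge h_0/(1+1/J)$.

Use variables $x\in[0,1]^V$, $0\le x^y\le x$ and $z_y\in[0,1]$, subject to

$$\sum_vx_v\le(1-\gamma)k,\qquad\frac1r\sum_yz_y\ge p-2\gamma.$$

For each $y$ and $j$, impose the requirement $(\min(h_j,\beta),0,x^y,z_y,\beta z_y)$. By (11), a witness is given by $x=(1-\gamma)\mathbf1_{S^*}$, $z_y=(1-\gamma)\mathbf 1[y\text{ is good}]$ and $x^y=z_y\mathbf1_{S^*}$. Apply Lemma 3 with $\eta=\gamma$.

At least a $\gamma$ fraction of scenarios have $z_y\ge p-3\gamma$. In each of them, since $\beta\ge1$,

$$\mathbb E\min(h_j(R(x)),\beta)\ge(1-e^{-z_y})\beta-\gamma\ge(1+1/J)\Delta+\gamma\beta.$$

Each event $h_j(R(x))\ge(1+1/J)\Delta$ thus has probability at least $\gamma$. Increasing events under a product measure are positively correlated [12], so all of these events hold with probability at least $\gamma^{J+1}$. By (11), the attacker then succeeds. Hence $\mathbb E\,\mathrm{POV}(R(x))\ge\gamma^{J+2}$. ∎

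**Proof of Theorem 5(a).** Choose a rational $\gamma\in(0,p/4)$ with $\tanh\frac{p-4\gamma}2\ge\alpha(1+13\gamma)$. Call a node *large* in a scenario if $f(\{v\})\ge\Delta$. Seeding a large node ensures success. Give a good scenario type $0$ if $S^*$ contains a large node. Otherwise give it one type $j\ge1$ attaining the maximum in $m_D(S^*)$.

*The polytope.* There is a common vector $x\in[0,1]^V$ with $\sum_vx_v\le(1-\gamma)k$. Each scenario has its own variables $z_0,\dots,z_\ell\ge0$, vectors $x^1,\dots,x^\ell\ge0$ that vanish on large nodes, and numbers $a_{ji}\in[0,n]$ for $i,j\ge1$. Write $z=\sum_{j\ge1}z_j$ and $\bar x=\sum_{j\ge1}x^j$. We require

$$z_0+z\le1,\qquad\bar x\le x,\qquad\sum_{v\text{ large}}x_v\ge z_0,$$

$$a_{jj}+\sum_ia_{ji}\ge(\beta+d_j)z_j\qquad(j\ge1),\tag{12}$$

and that $z_0+z$ averages at least $p-2\gamma$ over the scenarios. For each scenario and each $i\ge1$, impose the two requirements

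$$\Bigl(f_i,\ 0,\ \bar x-x^i,\ z-z_i,\ \sum_{j\ne i}a_{ji}\Bigr),\qquad\bigl(f_i,\ \bar x-x^i,\ x^i,\ z_i,\ a_{ii}\bigr).$$

For a witness, let $z_j=1-\gamma$ if the scenario has type $j$, and $z_j=0$ otherwise. Set $x=(1-\gamma)\mathbf1_{S^*}$, $x^j=z_j\mathbf1_{S^*}$ and $a_{ji}=z_jf_i(S^*)$. Apply Lemma 3 with $\eta=\gamma/(3\ell)$.

At least a $\gamma$ fraction of scenarios have $z_0+z\ge p-3\gamma$. Fix one of them. If $z_0\ge\gamma$, then $R(x)$ contains a large node with probability at least $1-e^{-\gamma}\ge\gamma/2$. Otherwise $z\ge p-4\gamma$, and we analyze $R=R(\bar x)$.

*The expected margin.* Chaining the two requirements gives

$$\mathbb Ef_i(R)\ge\psi(z_i)\,a_{ii}+e^{-z_i}\psi(z-z_i)\sum_{j\ne i}a_{ji}-2\eta.\tag{13}$$

Put $\kappa=\tanh(z/2)/z\le1/2$. For $0\le s\le z$, we claim that

$$(1+\kappa s)\,\psi(s)\ge2\kappa,\qquad(1+\kappa s)\,e^{-s}\psi(z-s)\ge\kappa.\tag{14}$$

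The first inequality is clear at $s=0$. For $s>0$ it rearranges to $\tanh(s/2)/s\ge\kappa$, which follows from concavity of $\tanh$. For the second, use $\psi(t)\ge e^{-t/2}$, $1+\kappa s\ge\kappa(2+s)$ and $z\le1$. Its left side is then at least $\kappa(2+s)e^{-(1+s)/2}\ge3\kappa/e>\kappa$.

We bound the maximum in $m_D$ from below by an average. Give weight $\kappa z_i$ to opponent $i$, and the remaining weight to opponent $1$, for whom $f_1-d_1\ge0$. By (13), (14) and (12),

$$\begin{aligned}\mathbb Em_D(R)&\ge\sum_i(1+\kappa z_i)\,\mathbb Ef_i(R)-\kappa\sum_iz_id_i\\&\ge\kappa\sum_j\Bigl(a_{jj}+\sum_ia_{ji}-z_jd_j\Bigr)-3\ell\eta\\&\ge\beta\tanh(z/2)-\gamma\ \ge\ (1+12\gamma)\Delta.\end{aligned}\tag{15}$$

*From expectation to probability.* Let $q=\Pr[m_D(R)\ge\Delta]$. The function $f$ is subadditive and $R$ has no large node. A minimal subset of $R$ with $f\ge\Delta$ therefore has $f<2\Delta$. If $f(R)\ge2s\Delta$ for an integer $s\ge1$, removing such subsets one at a time produces $s$ disjoint subsets, each with $f\ge\Delta$.

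The van den Berg–Kesten inequality [5] states that, under a product measure, the probability that increasing events occur on disjoint sets of coordinates is at most the product of their probabilities. Since $m_D\ge f$, it gives $\Pr[f(R)\ge2s\Delta]\le q^s$. Since also $m_D\le2f$, for $q\le1/2$ we obtain

$$\mathbb Em_D(R)\le\Delta+4\Delta\sum_{s\ge0}\Pr\bigl[m_D(R)\ge\Delta,\ f(R)\ge2s\Delta\bigr]\le\Delta+4\Delta\Bigl(q+\frac q{1-q}\Bigr)\le(1+12q)\Delta.$$

Comparison with (15) shows that $q\ge\gamma$, which also holds if $q>1/2$. Because $\bar x\le x$ and $m_D$ is monotone, $R(x)$ succeeds at least as often as $R$. Averaging over the scenarios gives $\mathbb E\,\mathrm{POV}(R(x))\ge\gamma^2/2$. ∎
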